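\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Deadline Jumps and Long-Maturity Oscillation\\
of the Exercise Boundary for Multiple-Exercise Puts}
\author{Claude}
\date{Autonomous unpublished manuscript}

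\begin{document}
\maketitle

\begin{abstract}
This article studies the exercise boundary of the multiple-exercise American put
far from maturity. The model is Black--Scholes with interest rate $r>0$ and no
dividends. Exercises are optional and separated by a refractory period $\delta$,
and the holder has at least as many rights as can still be used.
We prove that the boundary jumps at every feasibility deadline $T-j\delta$.
As $j\to\infty$, the jump is asymptotic to a constant times the square root of a
discounted persistence probability of a Gaussian random walk. There are three
regimes, determined by the sign of $r-\sigma^2/2$.
Between deadlines, the rescaled distance to the perpetual threshold converges to
a nonzero periodic profile whose weighted mean vanishes for all parameter values.
Hence, unlike the one-right boundary, this boundary lies on both sides of the
perpetual threshold in every sufficiently distant deadline strip.
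For $r\le\sigma^2/2$, the constants and the profile are explicit.
\end{abstract}

\section{Introduction}
The exercise boundary of the ordinary American put decreases to the perpetual
threshold as the time to maturity $t$ grows; see \cite{Jacka,PS}.
Its convergence was quantified by Ahn, Choe and Lee \cite{ACL} and by Chen, Cheng
and Chadam \cite{CCC}. In the Black--Scholes model the distance is of order
$t^{-3/2}e^{-\lambda t}$, where $\lambda=r+(r-\sigma^2/2)^2/(2\sigma^2)$.
We examine what becomes of this picture when the put can be exercised repeatedly,
with a refractory period $\delta$ between exercises.

Perpetual problems with a refractory period were solved by threshold rules by
Carmona and Touzi \cite{CT} and Carmona and Dayanik \cite{CD}.
Christensen and Lempa \cite{CL} treated infinitely many rights with exponential
waiting times. For a finite maturity $T$, Bender \cite{Bender} allowed for
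discontinuities of the value process, and De Angelis and Kitapbayev \cite{DK}
analyzed the put whose rights must all be exercised.

The closest work is that of Ano \cite{Ano}, where exercise is optional; see
\cite{AnoIto} for general diffusions. It is shown there that the $m$-right put
has a single exercise boundary $b^{[m]}$, which is locally Lipschitz between the
\emph{feasibility deadlines} $d_j=T-j\delta$. At a deadline one right becomes
unusable, and the boundary can only move downward in calendar time. The jump of
the value is proved to be positive at $d_1$.
With many rights, the boundary thus carries a record of the maturity at every
multiple of $\delta$. Our question is how long this record lasts and what it
looks like. How large is the jump at $d_j$ for large $j$, and how does the
boundary between two distant deadlines sit relative to the perpetual threshold?
We know of no earlier treatment of either question.

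Let $b(t)$ be the boundary at time to maturity $t$ for a holder with more than
$t/\delta$ rights. Let $b_\infty$ be the perpetual threshold with unlimited
rights. Let $\rho_n$ be the probability that the asset is below its initial
price at all of the times $\delta,\ldots,n\delta$, with $\rho_0=1$.
Our first result is that every jump is strictly positive and that
\begin{equation}\label{eq:intro-jump}
 \log\frac{b(j\delta)}{b(j\delta-)}\sim
 \Bigl(\frac{\kappa\,e^{-rj\delta}\rho_j}{c}\Bigr)^{1/2},
 \qquad c=\frac r{\sigma^2}\sum_{n\ge0}e^{-rn\delta}\rho_n .
\end{equation}
Here $\kappa$ is a positive constant, equal to $1$ when $r\le\sigma^2/2$.
The jump therefore has order
\[
 e^{-rj\delta/2},\qquad j^{-1/4}e^{-rj\delta/2},\qquad
 j^{-3/4}e^{-\lambda j\delta/2}
\]
when $r$ is respectively smaller than, equal to, or larger than $\sigma^2/2$.
Put $\Lambda=r$ in the first two cases and $\Lambda=\lambda$ in the third.
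The price at $b_\infty$ converges at the exponential rate $\Lambda$, while along
the deadlines the boundary converges only at the rate $\Lambda/2$.

Our second result describes the boundary between deadlines. There is a continuous
function $Z$ on $(0,\delta]$ such that, for $0<\theta<\delta$,
\[
 \log\frac{b(j\delta+\theta)}{b_\infty}
 =\frac{\kappa\,e^{-rj\delta}\rho_j}{2c}\bigl(Z(\theta)+o(1)\bigr),
 \qquad Z(0+)=+\infty,\qquad
 \int_0^\delta e^{\Lambda\theta}Z(\theta)\dd\theta=0 .
\]
The last identity holds for all $r,\sigma,\delta>0$. It forces the boundary below
$b_\infty$ during a fixed part of every distant strip. There are then prices at
which the perpetual holder exercises and the holder of the finite contract
waits, which never happens with one right. For $r\le\sigma^2/2$ we compute $Z$
in closed form.

The proofs begin with a bound on the time derivative of the value, which reduces
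the local analysis at each fixed time to an ordinary differential equation.
We then apply a first-order Wiener--Hopf factor of the space-time generator.
Such factors are familiar in optimal stopping; see Boyarchenko and
Levendorski\u{\i} \cite{BL} and, for a related representation, Bank and
El Karoui \cite{BEK}. Here the factor commutes with the refractory delay. It
turns the free-boundary problem into a recursion for a random walk killed above
$\log b_\infty$, and the long-time behavior of that walk is classical
\cite{Feller,Iglehart,VW}. No monotonicity of the boundary within a strip is used.

Section~\ref{sec:model} fixes the model and states the results taken from
\cite{Ano}. Section~\ref{sec:first} treats the perpetual problem and gives the
first estimates. Sections~\ref{sec:jumps} and~\ref{sec:profile} prove the two
main theorems, and Section~\ref{sec:explicit} illustrates them with explicit
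formulas.

\section{Model and multiple-exercise put}\label{sec:model}
The asset satisfies $\mathrm dX_s=rX_s\dd s+\sigma X_s\dd B_s$, each exercise
pays $(K-X_s)^+$, and $r,\sigma,K,\delta>0$.
At time to maturity $t$, at most $1+\lfloor t/\delta\rfloor$ rights can be used.
For $m>t/\delta$, the value $V^{[m]}(T-t,\cdot)$ and the boundary $b^{[m]}(T-t)$
of \cite{Ano} depend on neither $m$ nor $T$. We denote them by $V(t,\cdot)$ and
$b(t)$. In particular,
\[
 b(j\delta)=b^{[j+1]}(d_j),\qquad b(j\delta-)=b^{[j]}(d_j).
\]
From now on $t$ is the time to maturity, and the \emph{strips} are the intervals
$(j\delta,(j+1)\delta)$. Whenever $t$ lies in a strip we write $t=j\delta+\theta$
with $0<\theta<\delta$.

Rescaling price and time, we assume $K=\sigma=1$. This replaces $(r,\delta,t)$
by $(r/\sigma^2,\sigma^2\delta,\sigma^2t)$. Put
\[
 \mu=r-\tfrac12,\qquad \lambda=r+\tfrac12\mu^2=\tfrac12(r+\tfrac12)^2,\qquad
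 \Lambda=r+\tfrac12(\mu^+)^2,\qquad \eps_t=e^{-\Lambda t}.
\]
We work in log-price, with $Y_s=\mu s+B_s$ and
\[
 g(z)=(1-e^z)^+,\qquad P_sF(z)=e^{-rs}\E F(z+Y_s),\qquad
 A=\tfrac12\partial_z^2+\mu\partial_z-r .
\]
Note that $Ag=-r$ on $(-\infty,0)$. For functions of $(t,z)$, define the delay
operator $\cP F(t,z)=P_\delta[F(t-\delta,\cdot)](z)$.
Let $v(t,z)=V(t,e^z)$ for $t\ge0$ and $v=0$ for $t<0$, and set
\[
 w=v-g\one_{\{t\ge0\}}-\cP v,\qquad \beta_t=\log b(t),\qquad
 \Delta_j=v(j\delta,\cdot)-v(j\delta-,\cdot).
\]
Thus $\Delta_0=g$ and $\beta_0=0$. Let $\underline\beta=\log\frac{2r}{1+2r}$ be
the perpetual one-right threshold, and let $I=[\underline\beta,0]$.
We omit the space variable when convenient. Constants $C$ depend only on $r$ and
$\delta$ unless stated otherwise.

\begin{theorem}[Finite-horizon structure; see \cite{Ano}]\label{th:known}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
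\item For $t\ge0$, $v(t,z)$ is the supremum of
$\E\sum_ie^{-r\tau_i}g(z+Y_{\tau_i})\one_{\{\tau_i\le t\}}$ over stopping times
with $\tau_{i+1}\ge\tau_i+\delta$. It is also the value of the single-stopping
problem with horizon $t$ and reward $g+\cP v$, and it obeys the
dynamic-programming principle. It is nondecreasing in $t$, convex and
nonincreasing in $e^z$, and extends continuously to the closure of each strip.
\item For $t>0$, the function $w(t,\cdot)\ge0$ is nondecreasing on $(-\infty,0]$
and has zero set $(-\infty,\beta_t]$, where $\underline\beta\le\beta_t<0$.
The boundary is continuous on each strip. For $j\ge1$ it has a left limit
$\beta_{j\delta-}$, and the same assertions hold for $w(j\delta-,\cdot)$ and
$\beta_{j\delta-}$.
\item On each strip, $v(t,\cdot)\in C^1$. In the region $z>\beta_t$, $v$ is
$C^{1,2}$ and $\partial_tv=Av$.
\item For $j\ge1$,
\begin{equation}\label{eq:transmission}
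 \Delta_j=\bigl(P_\delta\Delta_{j-1}-w(j\delta-)\bigr)^+,\qquad
 w(j\delta)=\bigl(w(j\delta-)-P_\delta\Delta_{j-1}\bigr)^+ .
\end{equation}
\item There is a function $a$, with $0\le a\le r/(1-e^{-r\delta})$ and $a(s,y)=0$
for $y>\beta_s$, such that
\begin{equation}\label{eq:eep}
 v(t)=\int_0^tP_{t-s}a(s)\dd s+\sum_{0\le k\delta\le t}P_{t-k\delta}\Delta_k .
\end{equation}
\end{enumerate}
\end{theorem}
In \cite{Ano}, part (i) is Theorem~3.2 with Lemmas~3.3 and~4.6.
Parts (ii) and (iii) are Lemma~4.7, Theorems~5.10, 5.20 and~5.24, and
Remark~5.21. Part (iv) restates Lemma~3.4, and part (v) is Theorem~6.4 with the
bound of Theorem~5.7.

Discounting gives $v\le1/(1-e^{-r\delta})$, and convexity in $e^z$ then gives
$|\partial_zv|\le C$. We write $\nu$ for the premium measure in \eqref{eq:eep}:
\[
 \iint F\dd\nu=\iint F(s,y)a(s,y)\dd s\dd y
 +\sum_{k\ge0}\int F(k\delta,y)\Delta_k(y)\dd y .
\]
It is carried by $\{y\le\beta_s\}$. We also use the Gaussian estimate
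\begin{equation}\label{eq:smooth}
 |F|\le e^{-\mu^+z}\ \Longrightarrow\
 |\partial_z^iP_sF|\le Cs^{-i/2}e^{-\mu^+z},\qquad 0<s\le2\delta,\quad i=0,1,2 .
\end{equation}

\section{The perpetual problem and first estimates}\label{sec:first}
\subsection{The perpetual threshold}
Let $v_\infty$ be the supremum in Theorem~\ref{th:known}(i) with $t=\infty$.
Put $S_n=Y_{n\delta}$, and define
\begin{gather*}
 w_\infty=v_\infty-g-P_\delta v_\infty,\qquad D=v_\infty-v,\qquad
 \tilde w=w-w_\infty,\\
 \rho_n=\Pp(S_1<0,\ldots,S_n<0),\qquad c=r\sum_{n\ge0}e^{-rn\delta}\rho_n .
\end{gather*}
The threshold structure below is of the kind found in \cite{CT,CD}.

\begin{lemma}[Perpetual problem]\label{lem:perp}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item The zero set of $w_\infty$ is $(-\infty,\beta]$ for some
$\beta=\log b_\infty\in[\underline\beta,0)$, and $v_\infty\in C^1$.
\item On $(\beta,0)$ we have $Aw_\infty=f$, where $f:=r-AP_\delta v_\infty$ is
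smooth, $f\ge r$, and $f(\beta)=c$.
\item With $\varphi(t,z):=\eps_te^{-\mu^+z}$, we have $0\le D\le C\varphi$ on $\R^2$.
\item Let $\chi=\one_{(-\infty,\beta)}$ and $G=g'+2rg$. The function
$Q_\infty:=v_\infty'+2rv_\infty$ is bounded and continuous, and
\[
 Q_\infty=\chi\,(G+P_\delta Q_\infty),\qquad
 Q_\infty(-\infty)=\frac{2r}{1-e^{-r\delta}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Split an admissible exercise sequence at time $t\ge0$. Its first part is worth at
most $v(t)$, and conditioning at time $t$ bounds the rest by $P_tv_\infty$. Hence
\begin{equation}\label{eq:split}
 0\le D(t)\le P_tv_\infty\le Ce^{-rt}.
\end{equation}
Letting $t\to\infty$ in Theorem~\ref{th:known} shows that $v_\infty$ is the value
of the perpetual stopping problem with reward $g+P_\delta v_\infty$, and that it
is convex and nonincreasing in $e^z$. It also shows that $w_\infty$ is
nondecreasing on $(-\infty,0]$ and vanishes on $(-\infty,\underline\beta]$.

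The distribution $a_\infty:=-Av_\infty$ is therefore nonnegative and vanishes
where $w_\infty>0$. Convexity gives $v_\infty''\ge v_\infty'$, so
$a_\infty\le C$ and $v_\infty\in C^1$. On $(-\infty,\underline\beta)$ we have
$a_\infty=r+P_\delta a_\infty>0$. Consequently
$w_\infty=\int_0^\delta P_sa_\infty\dd s>0$ on $[0,\infty)$, which proves (i).
Now $a_\infty=\chi(r+P_\delta a_\infty)$ and $f=r+P_\delta a_\infty$. Iterating
the first identity gives $f(\beta)=c$, and (ii) follows.

On $[\beta,\infty)$, $v_\infty$ is a bounded solution of $Av_\infty=0$, hence a
multiple of $e^{-2rz}$. Since $2r\ge\mu^+$, we have $v_\infty\le Ce^{-\mu^+z}$
everywhere. Part (iii) follows from \eqref{eq:split} and
$P_t e^{-\mu^+z}=\varphi(t,z)$; for $t<0$ it is immediate.
Finally, $Q_\infty=0$ on $[\beta,\infty)$. Applying $\partial_z+2r$ to
$v_\infty=g+P_\delta v_\infty$ on $(-\infty,\beta)$ gives the equation in (iv).
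Its iteration and $G(-\infty)=2r$ give the limit.
\end{proof}

\subsection{Time regularity on distant strips}
For $t=j\delta+\theta$ put $L_t:=(j+1)^2\theta^{-1}\eps_t$. Note that
$\eps_t\le\delta L_t$.

\begin{lemma}[Decay of the time derivative]\label{lem:time}
The function $v(\cdot,z)$ is locally Lipschitz on each strip, and
$0\le\partial_tv(t,z)\le CL_te^{-\mu^+z}$ wherever the derivative exists.
Consequently $|\partial_tw|\le CL_t$ for $z\in I$.
\end{lemma}
\begin{proof}
Fix $t=j\delta+\theta$, let $\alpha=\theta/(2j+2)$, and take
$0<h<\min\{\alpha/2,\delta-\theta\}$. Put
\[
 v^h(s,z)=v(s+h,z)-v(s,z)\ge0,\qquad J(s)=\sup_zv^h(s,z)/\varphi(s,z)<\infty .
\]
Let $t'\ge2\alpha$ and $s\in[t'-2\alpha,t'-\alpha]$. Apply the
dynamic-programming principle over a period of length $t'-s$, once from $t'+h$
and once from $t'$. Subtraction gives
\[
 v^h(t',z)\le\sup_\tau\E\bigl[e^{-r\tau}\cP v^h(t'-\tau,z+Y_\tau);\,\tau<t'-s\bigr]
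 +P_{t'-s}v^h(s)(z).
\]
We have $\cP\varphi=\varphi$, and $e^{-ru}\varphi(t'-u,z+Y_u)$ is a martingale.
The first term is therefore at most
$\varphi(t',z)\sup_{t'-2\alpha\le t''\le t'}J(t''-\delta)$.

We average the second term over $s$. Since $v^h(s)=D(s)-D(s+h)$ and $D\ge0$, a
change of variable gives
\[
 \int_{t'-2\alpha}^{t'-\alpha}\!P_{t'-s}v^h(s)\dd s
 \le\int_{t'-2\alpha}^{t'-2\alpha+h}\!P_{t'-s}D(s)\dd s
 +\int_{t'-2\alpha+h}^{t'-\alpha}\!(P_{t'-s}-P_{t'-s+h})D(s)\dd s .
\]
By Lemma~\ref{lem:perp}(iii), \eqref{eq:smooth} and $\partial_uP_u=AP_u$, both
integrals on the right are at most $Ch\varphi(t',\cdot)$. Hence
\[
 J(t')\le Ch/\alpha+\sup_{t'-2\alpha\le t''\le t'}J(t''-\delta).
\]
Apply this $j+1$ times, starting from $t'=t$. The choice of $\alpha$ keeps
$t'\ge2\alpha$ at every application. At the end all arguments of $J$ are at most
$\theta-\delta<-h$, where $J=0$. Thus $J(t)\le C(j+1)^2h/\theta$, which proves
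the first assertion. The second follows from $w=v-g-\cP v$.
\end{proof}

\subsection{Location of the boundary}
\begin{lemma}[First boundary estimates]\label{lem:ode}
For all $t\ge0$ we have $\beta_t-\beta\le C\sqrt{\eps_t}$. If $t$ lies in a
strip, then:
\begin{enumerate}[label={\rm(\roman*)}]
\item $-C\eps_t\le\beta_t-\beta\le CL_t$;
\item for $z\le\beta/2$,
\[
 |\partial_zw(t,z)|\le C\bigl((z-\beta)^++\eps_t\bigr),\qquad
 w(t,z)\le C\bigl((z-\beta)^++\eps_t\bigr)^2;
\]
\item for $\max\{\beta,\beta_t\}\le z<0$,
\[
 \partial_z\tilde w(t,z)=-2c(\beta_t-\beta)+O\bigl(L_t(L_t+z-\beta)\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(x)=2(e^x-e^{-2rx})/(1+2r)$, so that $A\psi=0$, $\psi(0)=0$ and
$\psi'(0)=2$. By Lemma~\ref{lem:perp},
\begin{equation}\label{eq:winf}
 w_\infty(z)=\int_\beta^z\psi(z-y)f(y)\dd y,\qquad \beta\le z\le0 .
\end{equation}
So $w_\infty(z)$ is comparable to $(z-\beta)^2$ on this interval.
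On $I$ we have $|\tilde w|=|\cP D-D|\le C\eps_t$. Evaluating at $\beta_t$ proves
the first assertion.

Now let $t$ lie in a strip. On $(\beta_t,0)$, Theorem~\ref{th:known}(iii) gives
$Aw=f+\eta$, where $\eta:=\partial_tv+A\cP D$. By Lemma~\ref{lem:time} and
\eqref{eq:smooth}, $-C\eps_t\le\eta\le CL_t$. Smooth fit therefore yields
\begin{equation}\label{eq:voc}
 w(t,z)=\int_{\beta_t}^z\psi(z-y)\bigl(f(y)+\eta(y)\bigr)\dd y,
 \qquad \beta_t\le z\le0 .
\end{equation}
Subtracting \eqref{eq:winf} at $z=0$, we obtain
\begin{equation}\label{eq:balance}
 \int_\beta^{\beta_t}\psi(-y)f(y)\dd y
 =\int_{\beta_t}^0\psi(-y)\eta(y)\dd y+O(\eps_t).
\end{equation}
The left side has the sign of $\beta_t-\beta$ and is comparable to it, uniformly
for $\beta_t\in I$. This proves (i).

For (ii) we may assume $\beta_t\le z\le\beta/2$. Then \eqref{eq:balance} and
$\eta\ge-C\eps_t$ give
\[
 \int_{\beta_t}^z|\eta|\dd y\le C\int_{\beta_t}^0\psi(-y)|\eta(y)|\dd y
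 \le C\bigl((z-\beta)^++\eps_t\bigr).
\]
By (i), the length $z-\beta_t$ obeys the same bound. Both estimates in (ii) now
follow from \eqref{eq:voc}. Finally,
\[
 \partial_z\tilde w(t,z)=-\int_\beta^{\beta_t}\psi'(z-y)f(y)\dd y
 +\int_{\beta_t}^z\psi'(z-y)\eta(y)\dd y ,
\]
and (iii) follows from (i) and $\psi'(0)f(\beta)=2c$.
\end{proof}

\section{Deadline jumps}\label{sec:jumps}
\subsection{The killed random walk}
We use the Spitzer--Baxter identity \cite[Chapters XII and XVIII]{Feller}.
For a random walk with continuous steps, $0\le s<1$ and $\operatorname{Re}u\ge0$,
it reads
\begin{equation}\label{eq:spitzer}
 \sum_{n\ge0}s^n\E\bigl[e^{uS_n};S_1,\ldots,S_n<0\bigr]
 =\exp\sum_{n\ge1}\frac{s^n}n\E\bigl[e^{uS_n};S_n<0\bigr].
\end{equation}
In particular,
\begin{equation}\label{eq:rho}
 \rho_n\downarrow\exp\Bigl(-\sum_{k\ge1}\frac{\Pp(S_k\ge0)}k\Bigr)>0
 \quad(\mu<0),\qquad
 \rho_n=\binom{2n}n4^{-n}\sim\frac1{\sqrt{\pi n}}\quad(\mu=0).
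\end{equation}
For $n\ge1$, let $u_n$ be the density of $B_{n\delta}$ on the event
$\{B_\delta,\ldots,B_{(n-1)\delta}<0\}$. Put
$R(y)=\sum_{n\ge1}\int_y^\infty u_n$.

\begin{lemma}[Local limit theorem]\label{lem:llt}
The function $R$ is positive and decreasing, and $R(0)=1$. For every $y\in\R$,
\[
 R(y)+n^{3/2}u_n(y)\le C(1+|y|),\qquad
 n^{3/2}u_n(y)\to(2\pi\delta)^{-1/2}R(y).
\]
\end{lemma}
This is a Gaussian case of known local limit theorems; see \cite{VW}.
Appendix~\ref{app:llt} gives a short proof in the form needed here. Define
\begin{gather*}
 \cU_nF:=e^{-rn\delta}\E\bigl[F(\beta+S_n);S_1,\ldots,S_{n-1}<0\bigr]
 =e^{-\lambda n\delta}\int F(\beta+y)e^{\mu y}u_n(y)\dd y,\\
 \cU_*F:=\frac\delta{\sqrt{2\pi}}\int F(\beta+y)e^{\mu y}R(y)\dd y,\qquad
 \|F\|:=\int|F(\beta+y)|e^{\mu y}(1+|y|)\dd y .
\end{gather*}
The second expression for $\cU_n$ is the Gaussian change of drift. We have
\[
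 \cU_1F=P_\delta F(\beta),\qquad \cU_{n+1}F=\cU_n(\chi P_\delta F),\qquad
 \cU_n\chi=e^{-rn\delta}\rho_n .
\]
If $\|F\|<\infty$, Lemma~\ref{lem:llt} gives
\begin{equation}\label{eq:U}
 |\cU_nF|\le Ce^{-\lambda n\delta}n^{-3/2}\|F\|,\qquad
 e^{\lambda n\delta}(n\delta)^{3/2}\cU_nF\to\cU_*F .
\end{equation}
On functions supported in $I$, the norm is equivalent to the $L^1$ norm.

Let $F$ be bounded and vanish on $[0,\infty)$. If $\mu>0$, then $\|F\|<\infty$,
and \eqref{eq:U} implies
\begin{equation}\label{eq:invariant}
 \cU_*(\chi P_\delta F)=e^{-\lambda\delta}\,\cU_*F,\qquad
 e^{-rn\delta}\rho_n\sim e^{-\lambda n\delta}(n\delta)^{-3/2}\,\cU_*\chi .
\end{equation}
If $\mu\le0$ and $F(-\infty)$ exists, then
\begin{equation}\label{eq:deep}
 \cU_nF=e^{-rn\delta}\rho_n\bigl(F(-\infty)+o(1)\bigr).
\end{equation}
Indeed, $F-F(-\infty)\chi$ is the sum of an arbitrarily small function supported
below $\beta$ and a bounded function of compact support. The latter contributes
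$O(e^{-rn\delta}n^{-3/2})$ by \eqref{eq:U}, and $n^{-3/2}=o(\rho_n)$.

\subsection{Positivity and size of the jumps}
\begin{proposition}[Every deadline carries a jump]\label{prop:positive}
For every $j\ge1$ we have $\Delta_j>0$ on $(-\infty,\beta_{j\delta-}]$.
Moreover, $\beta_{j\delta}>\beta_{j\delta-}$ and
\begin{equation}\label{eq:match}
 w(j\delta-,\beta_{j\delta})=P_\delta\Delta_{j-1}(\beta_{j\delta}).
\end{equation}
\end{proposition}
\begin{proof}
By induction from $\Delta_0=g$, the function $\Delta_{j-1}\ge0$ is positive on a
half-line. So $P_\delta\Delta_{j-1}>0$ everywhere, and \eqref{eq:transmission}
gives the first claim. It also shows that $(-\infty,\beta_{j\delta}]$ is the set
$\{w(j\delta-)\le P_\delta\Delta_{j-1}\}$. By continuity, this set contains a
neighborhood of $\beta_{j\delta-}$, and equality holds at its endpoint.
\end{proof}

The relevant scale is $p_j:=P_\delta\Delta_{j-1}(\beta)$. It is the jump at the
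$j$th deadline of the reward for exercising at the perpetual threshold. Set
\[
 N_0=g,\qquad N_k=\Delta_k-\chi P_\delta\Delta_{k-1}\quad(k\ge1).
\]

\begin{lemma}[Jump of the stopping reward]\label{lem:pj}
There is $\kappa>0$ such that $p_j\sim\kappa e^{-rj\delta}\rho_j$.
If $\mu\le0$, then $\kappa=1$. If $\mu>0$, then $\kappa=\Sigma/\cU_*\chi$, where
\[
 \Sigma:=\sum_{k\ge0}e^{\lambda k\delta}\,\cU_*N_k\in(0,\infty).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the sources $N_k$ are small.}
Let $k\ge1$. We have $0\le\Delta_k\le D(k\delta-)\le C\varphi(k\delta,\cdot)$.
On $[\beta,\infty)$, $N_k=\Delta_k$ vanishes beyond
$\beta_{k\delta}\le\beta+C\sqrt{\eps_{k\delta}}$.
On $(-\infty,\beta)$, \eqref{eq:transmission} gives
\begin{equation}\label{eq:Nk}
 N_k=-\min\{w(k\delta-),P_\delta\Delta_{k-1}\},
\end{equation}
which vanishes below $\beta_{k\delta-}\ge\beta-C\eps_{k\delta}$.
Hence $N_k$ is supported in $I$, and $\|N_k\|\le C\eps_{k\delta}^{3/2}$.

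\emph{Step 2: the asymptotics.}
Iterating $\Delta_k=N_k+\chi P_\delta\Delta_{k-1}$ gives
$p_j=\sum_{k=0}^{j-1}\cU_{j-k}N_k$.
If $\mu\le0$, the terms with $k\ge1$ sum to $O(e^{-rj\delta}j^{-3/2})$ by
\eqref{eq:U}, and \eqref{eq:deep} applies to the term $\cU_jg$.
If $\mu>0$, then \eqref{eq:U}, the bound $j/(j-k)\le k+1$ and dominated
convergence give $e^{\lambda j\delta}(j\delta)^{3/2}p_j\to\Sigma$.

\emph{Step 3: positivity of $\Sigma$.}
By \eqref{eq:invariant}, the partial sums of the series are
$\Sigma_k=e^{\lambda k\delta}\cU_*\Delta_k$. They are positive by
Proposition~\ref{prop:positive}. The function $\Delta_{k-1}\ge0$ is supported in
$(-\infty,0]$, and $R\ge R(-\beta)>0$ on $(-\infty,-\beta]$. Comparing kernels
gives $P_\delta\Delta_{k-1}\le C\,\cU_*\Delta_{k-1}$ on $I$.
By \eqref{eq:Nk}, the negative part of $N_k$ is at most $P_\delta\Delta_{k-1}$,
and it lives on an interval of length $C\eps_{k\delta}$. Therefore
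$\Sigma_k\ge(1-C\eps_{k\delta})\Sigma_{k-1}$. Since $\sum_k\eps_{k\delta}<\infty$,
the limit is positive.
\end{proof}

\begin{theorem}[Size of the deadline jumps]\label{th:jump}
For all $r,\delta>0$, as $j\to\infty$,
\[
 \beta_{j\delta}-\beta_{j\delta-}\sim\beta_{j\delta}-\beta\sim
 \Bigl(\frac{\kappa\,e^{-rj\delta}\rho_j}c\Bigr)^{1/2},
\]
where $\kappa$ is the constant of Lemma~\ref{lem:pj}.
\end{theorem}
\begin{proof}
Write $\eps=\eps_{j\delta}$ and $x_j=\beta_{j\delta}-\beta_{j\delta-}>0$.
Lemma~\ref{lem:ode} gives $\beta_{j\delta-}-\beta=O(j^2\eps)$ and
$x_j=O(\sqrt\eps)$. Let $t\uparrow j\delta$ in \eqref{eq:voc}, where
$\eta=O(j^2\eps)$. Since $\psi(x)\sim2x$ and $f(\beta)=c$, we get
\[
 w(j\delta-,\beta_{j\delta})=c\,x_j^2\,(1+o(1)).
\]
By \eqref{eq:smooth}, $|\partial_zP_\delta\Delta_{j-1}|\le C\eps$ on $I$. The
right side of \eqref{eq:match} is thus $p_j+O(\eps^{3/2})$.
Lemma~\ref{lem:pj}, with \eqref{eq:rho} and \eqref{eq:invariant}, gives
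$p_j\ge j^{-3/2}\eps/C$. Hence $cx_j^2\sim p_j$ and $\beta_{j\delta-}-\beta=o(x_j)$.
\end{proof}

\section{The boundary between deadlines}\label{sec:profile}
\subsection{A first-order factor of the generator}
For $s>0$ put
\[
 \Pi(s)=\frac{e^{-\lambda s}}{\sqrt{2\pi s^3}},\qquad
 \bar\Pi(s)=\int_s^\infty\Pi(u)\dd u,\qquad
 \ell(s,x)=2x^+e^{\mu x-x^2/(2s)}\,\Pi(s).
\]
For $\gamma\ge-\lambda$ and $\xi=\sqrt{2(\lambda+\gamma)}$, the standard
stable-$\frac12$ integrals give
\begin{equation}\label{eq:symbol}
 2r+\int_0^\infty(1-e^{-\gamma s})\Pi(s)\dd s=\mu+\xi,\qquad
 \int_0^\infty e^{-\gamma s}\ell(s,x)\dd s=2e^{(\mu-\xi)x}\one_{\{x>0\}} .
\end{equation}
Define
\[
 \cH F(t,z)=2rF(t,z)+\int_0^\infty\bigl(F(t,z)-F(t-s,z)\bigr)\Pi(s)\dd s,
 \qquad \cK=\partial_z+\cH .
\]
On the Laplace side, $\cK$ is the factor $\partial_z+\mu+\xi$ of
$A-\gamma=\frac12(\partial_z+\mu-\xi)(\partial_z+\mu+\xi)$.
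By Lemma~\ref{lem:time}, $Q:=\cK v$ is defined for $t\notin\delta\Z$, and
Fubini's theorem gives $\cK\cP v=\cP Q$. Also $\cK v_\infty=Q_\infty$, and $Q=0$
for $t<0$.

\begin{lemma}[One-sided representation]\label{lem:Q}
If $t$ lies in a strip, then
\begin{equation}\label{eq:Q}
 Q(t,z)=\iint_{s<t}\ell(t-s,y-z)\,\nu(\mathrm ds,\mathrm dy).
\end{equation}
In particular, $0\le Q\le C\theta^{-1/2}$ and $Q(t,z)=0$ for $z\ge0$.
For each $k\ge0$, $\sqrt\theta\,Q(k\delta+\theta,z)\to\sqrt{2/\pi}\,\Delta_k(z)$
as $\theta\downarrow0$.
\end{lemma}
\begin{proof}
Fix $z$ and take Laplace transforms in $t$ at $\gamma>0$. Since $v$ is bounded
and monotone in $t$, we have $\int|v(t,z)-v(t-s,z)|\dd t\le Cs$.
Fubini's theorem and \eqref{eq:symbol} then show that $\cK$ acts on the transform
of $v$ as $\partial_z+\mu+\xi$.
With $x=y-z$, the kernel of $P_t$ has transform $\xi^{-1}e^{\mu x-\xi|x|}$.
The operator $\partial_z+\mu+\xi$ maps this to $2e^{(\mu-\xi)x}\one_{\{x>0\}}$.
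By \eqref{eq:eep} and \eqref{eq:symbol}, \eqref{eq:Q} holds for almost every $t$.

Both sides are continuous in $t$ on each strip. On the left, this follows from
Lemma~\ref{lem:time} and from the convergence of derivatives of differentiable
convex functions. On the right, it follows from the boundedness of $a$ and
$\Delta_k$ and from
\[
 \int\ell(s,x)\dd x=2e^{-rs}\E[Y_s^+]/s\le C(1+s^{-1/2})e^{-rs}.
\]
This estimate also gives $Q\le C\theta^{-1/2}$. The vanishing for $z\ge0$ follows
from the support of $\nu$.
As $\theta\downarrow0$, only the atom at $k\delta$ gives an unbounded
contribution to $Q(k\delta+\theta,z)$. The kernel $\sqrt\theta\,\ell(\theta,\cdot)$
concentrates at $0$ with mass tending to $\sqrt{2/\pi}$, which proves the limit.
\end{proof}

\subsection{The linearized recursion}
Let $q=Q-Q_\infty=-\cK D$, so that $q=-Q_\infty$ for $t<0$. Apply $\cK$ to the
definitions of $w$ and $w_\infty$, and subtract. On each strip we obtain
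\begin{equation}\label{eq:q}
 q=\cP q+\bar\Pi(t)g+\cK\tilde w,\qquad z<0 .
\end{equation}
Define $N:=q-\chi\cP q$ on the strips. Then
\begin{equation}\label{eq:N}
 N=\bar\Pi(t)g+\cK w\quad(z<\beta),\qquad N=Q\quad(z\ge\beta).
\end{equation}
Iterating $q=N+\chi\cP q$ down to negative times gives the exact identity
\begin{equation}\label{eq:iterate}
 \cP q(t,\beta)=\sum_{n=1}^j\cU_nN(t-n\delta)-\cU_{j+1}Q_\infty,
 \qquad t=j\delta+\theta .
\end{equation}
We isolate the parts of $N$ that come from times earlier than $t-\delta$:
\begin{align*}
 M_-(t,z)&=\int_\delta^\infty w(t-s,z)\Pi(s)\dd s, && z\le\beta,\\
 M_+(t,z)&=\iint_{s\le t-\delta}\ell(t-s,y-z)\,\nu(\mathrm ds,\mathrm dy),
 && z\ge\beta .
\end{align*}
Fix $\omega:=10\Lambda/9$. What matters is that $\Lambda<\omega<9\Lambda/8$.

\begin{lemma}[Size of the source]\label{lem:source}
On each strip,
\[
 N=\chi\bigl(\bar\Pi(t)g-M_-\bigr)+(1-\chi)M_++N^\circ .
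\]
The functions $M_\pm(t,\cdot)$ and $N^\circ(t,\cdot)$ vanish outside $I$, and
\[
 0\le M_\pm\le C\eps_t(1+t)^{-3/2},\qquad
 \|N^\circ(t)\|\le C\theta^{-1/2}e^{-\omega t}.
\]
\end{lemma}
\begin{proof}
The support statements follow from $\underline\beta\le\beta_s\le0$.

\emph{Step 1: the premium above $\beta$.}
Let $\varpi_s=(\beta_s-\beta)^+$, and let $\theta_s$ be the remainder of $s$
modulo $\delta$. Lemma~\ref{lem:ode} gives both $\varpi_s\le CL_s$ and
$\varpi_s\le C\sqrt{\eps_s}$. Therefore
\begin{equation}\label{eq:varpi}
 \varpi_s^{3/2}\le C\bigl(L_s\sqrt{\eps_s}\bigr)^{3/4}
 \le C\theta_s^{-3/4}e^{-\omega s}.
\end{equation}
Step~1 of Lemma~\ref{lem:pj} gives
$\int_\beta^\infty\Delta_k\le C\eps_{k\delta}^{3/2}$. Since $a$ is bounded, it
follows that
\begin{equation}\label{eq:moment}
 \iint_{k\delta\le s<(k+1)\delta}(y-\beta)^+\dd\nu\le Ce^{-\omega k\delta}.
\end{equation}

\emph{Step 2: the terms $M_\pm$.}
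Because $\lambda\ge\Lambda$,
\begin{equation}\label{eq:Pi}
 \Pi(t-s)\le C\eps_t(1+t)^{-3/2}\,e^{\Lambda s}(1+s)^{3/2},
 \qquad 0\le s\le t-\delta .
\end{equation}
For $M_-$, combine this with the bound $w(s,z)\le C\eps_s^2$ for $z\le\beta$, from
Lemma~\ref{lem:ode}(ii). For $M_+$, combine it with \eqref{eq:moment} and with
$\ell(u,y-z)\le C(y-\beta)^+\Pi(u)$, valid for $z\ge\beta$ and $y\le0$.

\emph{Step 3: the remainder below $\beta$.}
Here
\[
 N^\circ=\partial_zw+\bigl(2r+\bar\Pi(\delta)\bigr)w
 +\int_0^\delta\bigl(w(t)-w(t-s)\bigr)\Pi(s)\dd s .
\]
The first two terms are $O(\eps_t)$ on an interval of length $O(\eps_t)$ and
vanish elsewhere. In the integral, the difference is $O(\eps_t^2)$ for almost
every $s\le\delta$. By Lemma~\ref{lem:time} it is also $O(L_ts)$ for $s<\theta/2$.
Hence
\begin{equation}\label{eq:near}
 \int_0^\delta|w(t)-w(t-s)|\Pi(s)\dd s
 \le C\bigl(\eps_t\sqrt{L_t}+\eps_t^2\theta^{-1/2}\bigr)
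 \le C\theta^{-1/2}e^{-\omega t}.
\end{equation}

\emph{Step 4: the remainder above $\beta$.}
Here $N^\circ$ is the part of \eqref{eq:Q} with $t-\delta<s<t$.
For $u\le\delta$ and $\beta\le y\le0$,
\[
 \int_\beta^\infty\ell(u,y-z)\dd z
 \le C\min\{u^{-1/2},(y-\beta)^2u^{-3/2}\}\le C(y-\beta)^{1/2}u^{-3/4}.
\]
The atom at $j\delta$ therefore contributes at most $C\theta^{-1/2}\eps_t^{3/2}$
to the norm. By \eqref{eq:varpi}, the density $a$ contributes at most
\[
 Ce^{-\omega t}\int_{(t-\delta)^+}^t(t-s)^{-3/4}\theta_s^{-3/4}\dd s
 \le C\theta^{-1/2}e^{-\omega t}.\qedhere
\]
\end{proof}

\begin{lemma}[Equation for the displacement]\label{lem:displace}
Fix $\theta_0\in(0,\delta)$. As $j\to\infty$, uniformly for
$\theta\in[\theta_0,\delta)$,
\begin{equation}\label{eq:displace}
 2c(\beta_t-\beta)=\cP q(t,\beta)+\bar\Pi(t)g(\beta)-M_-(t,\beta)-M_+(t,\beta)
 +O(e^{-\omega t}).
\end{equation}
\end{lemma}
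\begin{proof}
Constants may now depend on $\theta_0$. Let $h=C_1L_t$ and $z_*=\beta+h$.
By Lemma~\ref{lem:ode}(i), we can choose $C_1$ so that $h\ge\eps_t$ and
$\beta_s\le z_*$ for $s\in[t-\theta/2,t]$. For large $j$ we have $z_*\le\beta/2$.
Since $h=O(j^2\eps_t)$, any error $O(h^{3/2})$ is $O(e^{-\omega t})$.
At $z_*$, equation \eqref{eq:q} reads
\[
 \partial_z\tilde w=Q-\cP q-\bar\Pi(t)g-\cH\tilde w .
\]
By Lemma~\ref{lem:ode}(iii), the left side is $-2c(\beta_t-\beta)+O(h^2)$.
We treat the terms on the right in turn.

\emph{The term $Q$.}
In \eqref{eq:Q}, the times $s\ge t-\theta/2$ contribute nothing, because
$\beta_s\le z_*$. The times in $(t-\delta,t-\theta/2)$ contribute
$O(e^{-\omega t})$ by \eqref{eq:moment}. The rest is $M_+(t,z_*)$.
For $u\ge\delta$, the function $\ell(u,\cdot)$ is $C\Pi(u)$-Lipschitz on
$(-\infty,-\beta]$. The $\nu$-mass of $[k\delta,(k+1)\delta)\times(\beta,0]$ is
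$O(\sqrt{\eps_{k\delta}})$. Hence $M_+(t,z_*)=M_+(t,\beta)+O(h\sqrt{\eps_t})$.

\emph{The terms $\cP q$ and $\bar\Pi g$.}
We have $\partial_z\cP q=-\partial_z^2\cP D-\cH\partial_z\cP D$.
By \eqref{eq:smooth}, the first two $z$-derivatives of $\cP D(s,\cdot)$ are
$O(\eps_s)$ on $I$ for all $s\in\R$. By Lemma~\ref{lem:time}, $\partial_z\cP D$ is
$Ch$-Lipschitz in time on $[t-\theta/2,t]$. Moreover,
\begin{equation}\label{eq:tail}
 \int_{\theta/2}^\infty\eps_{t-s}\Pi(s)\dd s\le C\eps_t .
\end{equation}
So $\partial_z\cP q=O(h)$ on $I$. Since also $\bar\Pi(t)=O(\eps_t)$, replacing
$z_*$ by $\beta$ in these two terms costs $O(h^2)$.

\emph{The term $\cH\tilde w$.}
By Lemma~\ref{lem:ode}(ii) and \eqref{eq:winf}, $\tilde w(s,z_*)=O(h^2)$ for
$s\in[t-\delta,t]\setminus\delta\Z$. This function of $s$ is $Ch$-Lipschitz on
$[t-\theta/2,t]$. As in \eqref{eq:near}, it follows that
\[
 \cH\tilde w(t,z_*)=-\int_\delta^\infty\tilde w(t-s,z_*)\Pi(s)\dd s+O(h^{3/2}).
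\]
Lemma~\ref{lem:ode}(ii) and \eqref{eq:winf} also give
$|\tilde w(s,z_*)-w(s,\beta)|\le Ch(h+\eps_s)$ for $s\notin\delta\Z$.
By \eqref{eq:tail}, the last integral is $M_-(t,\beta)+O(h^2)$.
Collecting the terms proves \eqref{eq:displace}.
\end{proof}

\subsection{The limit profile}
\begin{theorem}[Periodic profile with zero mean]\label{th:profile}
For all $r,\delta>0$ there is a continuous function $Z$ on $(0,\delta]$ such
that, as $j\to\infty$,
\begin{equation}\label{eq:profile}
 \beta_{j\delta+\theta}-\beta
 =\frac{\kappa\,e^{-rj\delta}\rho_j}{2c}\bigl(Z(\theta)+o(1)\bigr).
\end{equation}
The convergence is uniform on $[\theta_0,\delta]$ for every $\theta_0>0$, with
the left limit of the boundary taken at $\theta=\delta$. Moreover,
\begin{equation}\label{eq:mean}
 Z(\theta)\sim\sqrt{\frac2{\pi\theta}}\quad(\theta\downarrow0),\qquad
 \int_0^\delta e^{\Lambda\theta}Z(\theta)\dd\theta=0 .
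\end{equation}
If $\mu\le0$, then
\begin{equation}\label{eq:Z}
 Z(\theta)=\sum_{k\ge0}e^{rk\delta}\,\bar\Pi(\theta+k\delta)-\frac{2r}{e^{r\delta}-1},
\end{equation}
which is strictly decreasing and has a unique zero $\theta_*\in(0,\delta)$.
\end{theorem}
\begin{proof}
We insert \eqref{eq:iterate} into \eqref{eq:displace}. It suffices to prove
uniform convergence on $[\theta_0,\delta)$. The endpoint and the continuity of
$Z$ then follow from Theorem~\ref{th:known}(ii).

\emph{Step 1: the case $\mu\le0$.}
The three terms after $\cP q$ in \eqref{eq:displace} are $O(e^{-rt}t^{-3/2})$.
By Lemma~\ref{lem:source},
$\|N(s)-\bar\Pi(s)\chi g\|\le C\eps_s(1+s)^{-3/2}$ when $\theta_s\ge\theta_0$.
By \eqref{eq:U}, this part of $N$ also contributes $O(e^{-rt}t^{-3/2})$ to
\eqref{eq:iterate}. All these errors are $o(e^{-rj\delta}\rho_j)$, so
\[
 2c(\beta_t-\beta)=\sum_{k=0}^{j-1}\bar\Pi(\theta+k\delta)\,\cU_{j-k}(\chi g)
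 -\cU_{j+1}Q_\infty+o(e^{-rj\delta}\rho_j).
\]
Divide by $e^{-rj\delta}\rho_j$, and note that
$e^{rk\delta}\bar\Pi(\theta+k\delta)\le C(k+1)^{-3/2}$.
By \eqref{eq:rho}, the terms with $k>j/2$ sum to $O(j^{-1/2})$.
For $k\le j/2$ the ratios $\rho_{j-k}/\rho_j$ are bounded, and they tend to $1$
for fixed $k$. Now \eqref{eq:deep} and Lemma~\ref{lem:perp}(iv) give
\eqref{eq:profile} with the function \eqref{eq:Z}.

This function is strictly decreasing, and $\bar\Pi(\theta)\sim\sqrt{2/(\pi\theta)}$.
Taking $\gamma=-r$ in \eqref{eq:symbol}, so that $\mu+\xi=0$, we find
\[
 \int_0^\delta e^{r\theta}Z(\theta)\dd\theta
 =\int_0^\infty e^{rs}\bar\Pi(s)\dd s-2
 =\frac1r\int_0^\infty(e^{rs}-1)\Pi(s)\dd s-2=0 .
\]
In the remaining steps $\mu>0$, so that $\Lambda=\lambda$.

\emph{Step 2: existence of the limit for $\mu>0$.}
Let $\hat N(t)=e^{\lambda t}N(t)$. Lemma~\ref{lem:source} gives
\begin{equation}\label{eq:Nhat}
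 \|\hat N(k\delta+\theta)\|\le C\theta^{-1/2}(k+1)^{-3/2},\qquad 0<\theta<\delta .
\end{equation}
Put $W(z)=\int_0^\infty e^{\lambda s}w(s,z)\dd s$ for $z\le\beta$, and
\[
 M_*(z)=\begin{cases}
 g(z)/\lambda-W(z),&z<\beta,\\[1mm]
 2\iint(y-z)^+e^{\mu(y-z)+\lambda s}\,\nu(\mathrm ds,\mathrm dy),&z>\beta .
 \end{cases}
\]
These integrals converge by Lemma~\ref{lem:ode}(ii) and \eqref{eq:moment}.
As $t\to\infty$, we have $\bar\Pi(t)/\Pi(t)\to1/\lambda$ and
$\Pi(t-s)/\Pi(t)\to e^{\lambda s}$, with the domination \eqref{eq:Pi}.
Hence $(\bar\Pi g-M_-)/\Pi$ and $M_+/\Pi$ converge to $M_*$ uniformly on their
half-lines, including the one-sided values at $\beta$. It follows that
$\|N(t)/\Pi(t)-M_*\|\to0$, uniformly for $\theta\ge\theta_0$.

Divide \eqref{eq:iterate} by $\Pi(t)$ and split the sum at $n=j/2$.
By \eqref{eq:U} and \eqref{eq:Nhat}, the terms with $n\le j/2$ are dominated by
$Cn^{-3/2}$. Their sum converges to $\sum_ne^{\lambda n\delta}\cU_nM_*$.
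The terms with $n=j-k>j/2$ are dominated by $C(k+1)^{-3/2}$. Together with the
last term of \eqref{eq:iterate}, they converge to $\sqrt{2\pi}\,\Theta(\theta)$,
where
\[
 \Theta(\theta):=\sum_{k\ge0}\cU_*\hat N(k\delta+\theta)
 -e^{\lambda(\theta-\delta)}\,\cU_*Q_\infty .
\]
The convergence is uniform for $\theta\ge\theta_0$. Indeed, for fixed $k$ the
functions $\hat N(k\delta+\theta)$ are uniformly bounded and vanish on
$[0,\infty)$, by Lemma~\ref{lem:Q}. Thus \eqref{eq:displace} gives
\begin{equation}\label{eq:limit}
 \frac{2c(\beta_t-\beta)}{\Pi(t)}=\sqrt{2\pi}\,\Theta(\theta)+c_0+o(1),
 \quad c_0:=M_*(\beta-)-M_*(\beta+)+\sum_{n\ge1}e^{\lambda n\delta}\cU_nM_* .
\end{equation}
Since $\kappa e^{-rj\delta}\rho_j\sim\Sigma e^{-\lambda j\delta}(j\delta)^{-3/2}$,
this is \eqref{eq:profile} with
\begin{equation}\label{eq:Zplus}
 Z(\theta)=\Sigma^{-1}e^{-\lambda\theta}\bigl(\Theta(\theta)+c_0/\sqrt{2\pi}\bigr).
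\end{equation}

\emph{Step 3: the singularity at $\theta=0$.}
By Lemma~\ref{lem:Q}, $\sqrt\theta\,N(k\delta+\theta)\to\sqrt{2/\pi}\,N_k$
pointwise and boundedly as $\theta\downarrow0$. With \eqref{eq:Nhat}, this gives
$\sqrt\theta\,\Theta(\theta)\to\sqrt{2/\pi}\,\Sigma$. The first assertion of
\eqref{eq:mean} follows.

\emph{Step 4: the mean vanishes.}
By \eqref{eq:Nhat} and Fubini's theorem,
\begin{equation}\label{eq:intTheta}
 \int_0^\delta\Theta(\theta)\dd\theta=\cU_*\Bigl[\int_0^\infty\hat N(t)\dd t\Bigr]
 -\frac{1-e^{-\lambda\delta}}\lambda\,\cU_*Q_\infty .
\end{equation}
We compute the inner integral from \eqref{eq:N}, using \eqref{eq:symbol} with
$\gamma=-\lambda$ and $\xi=0$. For $z>\beta$, \eqref{eq:Q} and Tonelli's theorem
give
\[
 \int_0^\infty\hat N(t,z)\dd t=2\iint_{y>z}e^{\mu(y-z)+\lambda s}\dd\nu
 =-(M_*'+\mu M_*)(z).
\]
For $z<\beta$, we have $\int_0^\infty e^{\lambda t}\bar\Pi(t)\dd t=(2r-\mu)/\lambda$
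and $\int_0^\infty e^{\lambda t}\cK w\dd t=W'+\mu W$. The interchange of
integrals is justified by \eqref{eq:near}, Lemma~\ref{lem:ode}(ii) and the bound
on $M_-$. Combining the two half-lines,
\[
 \int_0^\infty\hat N(t)\dd t=-(M_*'+\mu M_*)+\chi G/\lambda\qquad\text{a.e.}
\]
Here $M_*$ is absolutely continuous on each side of $\beta$, up to $\beta$, and
$M_*'$ is its almost-everywhere derivative.

By Lemma~\ref{lem:perp}(iv) and \eqref{eq:invariant},
$\cU_*(\chi G)=(1-e^{-\lambda\delta})\,\cU_*Q_\infty$.
The terms containing $Q_\infty$ therefore cancel in \eqref{eq:intTheta}, leaving
\[
 \int_0^\delta\Theta(\theta)\dd\theta
 =-\frac\delta{\sqrt{2\pi}}\int R(y)\,
 \frac{\mathrm d}{\mathrm dy}\bigl[e^{\mu y}M_*(\beta+y)\bigr]\dd y .
\]
Integrate by parts on $y<0$ and on $y>0$. There are no terms at infinity, because
$M_*$ is bounded, vanishes on $[0,\infty)$, and $\mu>0$.
Since $R(0)=1$ and $R'=-\sum_nu_n$, the integral equals
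\[
 M_*(\beta-)-M_*(\beta+)+\sum_{n\ge1}\int M_*(\beta+y)e^{\mu y}u_n(y)\dd y=c_0 .
\]
Thus $\int_0^\delta\Theta=-\delta c_0/\sqrt{2\pi}$. By \eqref{eq:Zplus}, this is
the second assertion of \eqref{eq:mean}.
\end{proof}

\begin{corollary}[Oscillation and rate of convergence]\label{cor:osc}
Let $r,\delta>0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item There are $0<\theta_1<\theta_2\le\delta$ such that, for all large $j$,
\[
 b(j\delta+\theta)<b_\infty<b(j\delta),\qquad \theta_1<\theta<\theta_2 .
\]
If $\mu\le0$, one may take any $\theta_1\in(\theta_*,\delta)$ and
$\theta_2=\delta$, and also $b(j\delta-)<b_\infty$ for all large $j$.
\item The boundary and the price satisfy
\[
 \limsup_{t\to\infty}\frac1t\log|b(t)-b_\infty|=-\frac\Lambda2,\qquad
 \lim_{t\to\infty}\frac1t\log\bigl(v_\infty(\beta)-v(t,\beta)\bigr)=-\Lambda .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:mean}, $Z$ is negative on some interval. Part (i) then follows from
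Theorems~\ref{th:jump} and~\ref{th:profile}.
The upper bounds in (ii) come from Lemma~\ref{lem:ode},
Proposition~\ref{prop:positive} and Lemma~\ref{lem:perp}(iii).
The first lower bound is Theorem~\ref{th:jump}.
For the second, if $t<j\delta$, then \eqref{eq:transmission} and
Lemma~\ref{lem:ode}(ii) give
$D(t,\beta)\ge\Delta_j(\beta)\ge p_j-C\eps_{j\delta}^2$.
\end{proof}

\begin{remark}[Scope of Theorem~\ref{th:profile}]
The expansion \eqref{eq:profile} is not uniform as $\theta\downarrow0$, since the
displacement at $\theta=0$ has the larger order given by Theorem~\ref{th:jump}.
For $\mu>0$, the constant $\kappa$ and the profile \eqref{eq:Zplus} are
convergent series that involve the solution itself. In that case we obtain
neither a closed form nor the number of zeros of $Z$.
The results concern $b^{[m]}$ where $m>t/\delta$. They do not describe the limit
$t\to\infty$ with $m$ fixed.
\end{remark}

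\section{Explicit illustration}\label{sec:explicit}
In this section the first three formulas are written for general $K$ and
$\sigma$, with $\mu=r-\sigma^2/2$. Let $\Phi$ be the standard normal distribution
function. Undoing the scaling turns Theorem~\ref{th:jump} into
\eqref{eq:intro-jump}, whose constants can be evaluated with \eqref{eq:spitzer}
and \eqref{eq:rho}. For $r=\sigma^2/2$,
\[
 \log\frac{b^{[j+1]}(d_j)}{b^{[j]}(d_j)}\sim
 \sqrt2\,\Bigl(\frac{1-e^{-r\delta}}{\pi j}\Bigr)^{1/4}e^{-rj\delta/2}.
\]
For $r<\sigma^2/2$, with $\Phi_n=\Phi(\mu\sqrt{n\delta}/\sigma)$,
\[
 \log\frac{b^{[j+1]}(d_j)}{b^{[j]}(d_j)}\sim\frac\sigma{\sqrt r}
 \exp\Bigl(-\sum_{n\ge1}\frac{\Phi_n+e^{-rn\delta}(1-\Phi_n)}{2n}\Bigr)
 e^{-rj\delta/2}.
\]
The level around which the boundary oscillates comes from a routine use of the
same identity. Iterate the equation in Lemma~\ref{lem:perp}(iv), use
$Q_\infty(\beta-)=0$, and apply \eqref{eq:spitzer} with $u=0$ and $u=1$. This gives
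\[
 b_\infty=\frac{2rK}{2r+\sigma^2}
 \exp\sum_{n\ge1}\frac{e^{-rn\delta}}n\,\E\bigl[(1-X_{n\delta}/X_0)^+\bigr].
\]

Finally, return to $K=\sigma=1$ and fix $r\le\frac12$. The fraction of a distant
strip spent below $b_\infty$ tends to $1-\theta_*/\delta$ as $j\to\infty$, by
Theorem~\ref{th:profile}. This fraction has a limit as $\delta\downarrow0$ that
does not depend on $r$.
Indeed, $e^{rs}\bar\Pi(s)$ has integral $2$, and it differs from
$\sqrt{2/(\pi s)}\,\one_{\{s<1\}}$ by an integrable function of bounded variation.
The Riemann sums of this difference equal $\delta^{-1}$ times its integral, up to
$O(1)$. Hence \eqref{eq:Z} gives, for $0<x\le1$,
\[
 \sqrt{\pi\delta/2}\;Z(x\delta)\longrightarrow
 \lim_{n\to\infty}\Bigl(\sum_{k=0}^{n-1}(k+x)^{-1/2}-2\sqrt n\Bigr)
 =\zeta(\tfrac12,x),
\]
where $\zeta$ is the Hurwitz zeta function. So $\theta_*/\delta$ tends to the
unique zero of the decreasing function $\zeta(\frac12,\cdot)$, which is
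approximately $0.303$. When $r\le\sigma^2/2$ and the refractory period is short,
the boundary lies below the perpetual threshold for about $70\%$ of each
sufficiently distant strip.

\appendix
\section{The local limit theorem}\label{app:llt}
\begin{proof}[Proof of Lemma~\ref{lem:llt}]
We follow the recursion used in \cite{VW}. Let $\phi_k$ be the density of
$B_{k\delta}$. Let $u_n^-$ be the measure with density $u_n\one_{(-\infty,0)}$,
and let $u_0^-$ be the unit mass at $0$. By \eqref{eq:rho}, the mass of $u_n^-$
is at most $C(n+1)^{-1/2}$.

The centered walk reaches $[0,\infty)$ almost surely, so $R(0)=1$. For $y<0$ it
follows that $R(y)=\sum_{n\ge0}u_n^-((y,0])$. By time reversal, this is the
renewal function of the descending ladder heights. Hence $R(y)\le C(1+|y|)$.

Differentiating \eqref{eq:spitzer} in $s$, for the centered walk, gives
\[
 nu_n(y)=\sum_{k=1}^n\int_{(y,0]}\phi_k(y-x)\,u_{n-k}^-(\mathrm dx),\qquad y<0 .
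\]
Since $\phi_k\le(2\pi k\delta)^{-1/2}$, we first obtain $u_n(y)\le C/n$.
The terms with $k>n/2$ sum to at most $Cn^{-1/2}R(y)$. By dominated convergence,
their sum is asymptotic to $(2\pi n\delta)^{-1/2}R(y)$.
The terms with $k\le n/2$ sum to at most
\[
 \max_{n/2\le i<n}\,\sup_{(y,0)}u_i\;\sum_{k\le n/2}\Pp(y<B_{k\delta}<0)
 \le C|y|\sqrt n\max_{n/2\le i<n}\,\sup_{(y,0)}u_i .
\]
Inserting $u_i\le C/i$ proves $u_n(y)\le Cn^{-3/2}(1+|y|)$ for $y<0$.
Inserting this improved bound shows that the terms with $k\le n/2$ sum to
$O(1/n)$ for fixed $y$. This proves the limit for $y<0$.

For general $y$, use $u_{n+1}=u_n^-*\phi_1$ and dominated convergence. It remains
to note that $(R\one_{(-\infty,0)})*\phi_1=R$. Both sides vanish at $+\infty$ and
have derivative $-\sum_{n\ge1}u_n$.
\end{proof}

\end{document}
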